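# Symmetry Breaking Is Not Alignment: Conditional Lower Bounds for Equivariant Masked Graph Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Laabid et al. showed that a permutation equivariant denoiser cannot copy a graph in one step. They traced the failure to symmetry and repaired it by aligning the generated graph with the input. We show that alignment does more than break symmetry. We study masked graph diffusion with the linear schedule, and allow the equivariant denoiser arbitrary weights and fresh symmetry-breaking randomness at every step. Such a denoiser can copy every graph in one step. With any number $T\ge2$ of steps, however, copying every graph in polynomial time puts graph isomorphism in BPP, and doing so with polynomial-size, constant-depth threshold circuits gives nonuniform $\mathrm{TC}^0=\mathrm{NC}^1$. If one-way functions secure against circuits exist, there is also a translation task that an efficient aligned model solves with total variation error $o(1)$, while every polynomial-size equivariant denoiser with $T\ge2$ has error $1-o(1)$ on some input. None of these bounds assumes anything about training.

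## 1 Introduction

Graph-to-graph translation, as in retrosynthesis, mostly consists of copying the input. Laabid et al. (2025) found that permutation equivariant diffusion models do this badly. They proved that the optimal equivariant denoiser predicts only label frequencies at the first step, and argued that many small steps break the symmetry, though slowly. Their remedy is *alignment*: a node mapping between input and output, chosen once and supplied at every step.

If symmetry is the whole problem, there is another remedy. An equivariant network that receives fresh random features at each call can represent any equivariant conditional distribution (Lawrence et al., 2025). With unlimited computation, it can sample the posterior and generate every distribution on unordered graphs exactly. So does alignment let *efficient* models generate anything that they otherwise could not?

Hardness of the optimal denoiser does not answer this question, because the output distribution does not determine the denoiser. A sampler sees the order in which entries are unmasked and may choose its output to fit that order. It could therefore steer itself through states that are easy to denoise and never occur in training.

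We prove that such steering is impossible for a general class of targets. The sampler must commit to its output early, and the mask later loses almost all information about that choice. The denoiser then has to recover the choice from scratch. An aligned model escapes because its node mapping persists between steps and serves as memory. Figure 1 summarizes the results.

| Section | Result | Statement |
|---|---|---|
| 3.1 | Generating a redundant, low-entropy target requires completing it from random masks. | Theorem 1 |
| 3.2 | Equivariant copying with $T\ge2$ is at least as hard as graph isomorphism. | Theorem 2 |
| 3.3 | Given one-way functions, alignment is superpolynomially stronger than symmetry breaking with $T\ge2$. | Theorem 3 |
| 3.3 | This separation needs a cryptographic assumption. | Proposition 4 |

*Figure 1: Overview. All results concern masked diffusion with the linear schedule.*

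## 2 Preliminaries

### 2.1 Graph-to-graph translation

The *entries* of a graph on $n$ nodes are its nodes and its unordered pairs of nodes. There are $N=n(n+1)/2$ of them. A graph gives each entry a label in $\{0,\dots,4\}$, where label $0$ on a pair means "no edge". The distance between two graphs is the number of entries on which they differ. A *copy* of $Y$ is a graph $\sigma Y$, for a permutation $\sigma$ of the nodes.

A translation task assigns to each input $Y$ a distribution of targets, each with a node mapping to $Y$. The *error* of a model is the total variation (TV) distance between the isomorphism classes of its output and of the target. In the copying task, the target is $Y$.

Throughout, $n$ is sufficiently large, $\ell=\ln n$, and *negligible* means $n^{-\omega(1)}$.

### 2.2 Masked diffusion for conditional graph generation

We use absorbing diffusion (Austin et al., 2021) with a mask symbol distinct from all labels, as in the node-level analysis in the appendix of Laabid et al. Write $Z^R$ for the graph $Z$ with the entries in $R$ masked. Let $\mu_\varepsilon$ be the law of a set containing each entry independently with probability $\varepsilon$.

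Give each entry an independent uniform time $U_e\in(0,1)$, and let $R_\varepsilon=\{e:U_e\le\varepsilon\}$. Under the *linear schedule*, the state $X_t$ is masked on $R_{t/T}$. The sampler starts from the fully masked $X_T$. For $t=T,\dots,1$, it draws an unmasked *proposal*

$$V_t\sim D(X_t,Y,t)$$

and obtains $X_{t-1}$ by writing the labels of $V_t$ on $R_{t/T}\setminus R_{(t-1)/T}$.

The usual *factorized* denoisers draw the entries of $V_t$ independently. We let $D$ be any randomized algorithm with fresh randomness at each call. The number $T=T(n)$ may have polynomially many bits. At most $N$ steps write anything, so an efficient denoiser always gives an efficient sampler.

For a fixed input $Y$, let $a_t(Z,R)$ be the probability that the sampler outputs $Z$ when started at step $t$ from $Z^R$.

**Equivariance and alignment.** We call $D$ *equivariant* if $D(\sigma X,Y,t)$ and $\sigma D(X,Y,t)$ have the same law for every $\sigma$. The dependence on $Y$ is unrestricted. This covers deterministic equivariant networks and networks with resampled random node features. It also covers any algorithm applied to a randomly permuted state, with its answer permuted back. In particular, the denoiser may recompute a matching or a canonical order at each step.

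An *aligned* denoiser also receives the node mapping, which stays fixed during sampling. It need only be equivariant when the graphs and the mapping are permuted together.

### 2.3 Related work

**Equivariance and symmetry breaking.** Lawrence et al. (2025) characterize the distributions that equivariant networks with random inputs can represent, without bounding their size. Zhou et al. (2026) study the expressivity and training variance of canonicalized diffusion. Wang et al. (2025) relate the exact score to subgraph counts. We bound the computation needed to generate the target by any choice of denoiser.

**Hardness of denoising.** Kim et al. (2025) identify hard prediction problems in the training objective of masked diffusion. For Gaussian diffusion, Montanari and Vu (2025) prove conditional failure of Lipschitz drifts with nearly optimal loss. They also observe that a drift with poor loss can sample correctly if it retains its initial noise. Our bounds need neither a loss condition nor a Lipschitz condition.

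**Expressivity of masked diffusion.** Jiang et al. (2025) show that masked diffusion with scratch tokens can simulate sampling circuits. They also prove a lower bound for $\mathrm{AC}^0$ denoisers and constantly many steps. Huang et al. (2026) ask which distributions can be generated when each step has bounded complexity, and study finite-window models. Theorem 3 gives a conditional obstruction for all polynomial-size denoisers, however many steps beyond one they take.

## 3 Why symmetry breaking fails and what alignment adds

### 3.1 A masked sampler commits early and then forgets

Call a set $\mathcal C$ of graphs *$\rho$-determined* if, for every $Z\in\mathcal C$, with probability at least $3/4$ no other member agrees with $Z$ on a set of entries drawn from $\mu_\rho$.

This definition concerns a graph fixed before the entries are drawn, whereas a sampler chooses labels adaptively. We show that adaptivity gains little. After a fraction $\rho\ell^6$ of the entries has been written, at most one member of $\mathcal C$ remains possible, with high probability. That member may depend strongly on the mask at that moment. But later unmasking is independent of it and erases this dependence.

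**Theorem 1 (Generation requires completion).** *Let $p$ be supported on a $\rho$-determined set $\mathcal C$, with $\tau:=\rho\ell^6\le1/2$. Let $q$ be the output law of the sampler with any denoiser. For a step $t$, put $\varepsilon=t/T$ and*

$$\alpha_t=\mathbb E_{Z\sim p,\;R\sim\mu_\varepsilon}\,a_t(Z,R),$$

*with $Z$ and $R$ independent. If $\varepsilon\le1/4$, then*

$$1-\mathrm{TV}(p,q)\le\sqrt{\alpha_t}+\sqrt{\varepsilon\ln(|\mathcal C|+1)}+n^{-\omega(1)}.$$

*If $T\le1/\tau$, the inequality holds for every $t\le T-1$ without the middle term.*

The proof is in Appendix A. Informally, the theorem says that a successful sampler must also work on masks that it had no part in choosing.

### 3.2 Equivariant denoisers cannot copy graphs without testing isomorphism

An aligned denoiser copies $Y$ for every $T$ by always proposing the mapped input. An equivariant denoiser copies $Y$ with $T=1$ by proposing a uniformly random copy. From the second step on, it must also continue the copy that it started.

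**Theorem 2 (Equivariant copying is isomorphism-hard).** *Let $T=T(n)\ge2$. Suppose that masked diffusion with the linear schedule and an equivariant denoiser $D$ outputs a copy of every $n$-node input with probability at least $n^{-0.05}$.*

*(a) If $D$ and $T$ are computable in time polynomial in $n$, then graph isomorphism is in BPP.*

*(b) If every $D(\cdot,Y,t)$ is computed by a randomized threshold circuit of size $n^{O(1)}$ and depth $O(1)$, with bounds independent of $Y$ and $t$, then nonuniform $\mathrm{TC}^0=\mathrm{NC}^1$.*

The proof is in Appendix B. The hard input has many identical gadgets. Each holds two given graphs, together with two node labels saying which is which. We show that, late in sampling, many gadgets still have both labels masked, and that the mask gives no hint about their values. Filling them in amounts to passing the non-isomorphism test of Goldreich et al. (1991).

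Graph isomorphism is solvable in quasipolynomial time (Babai, 2016), and recent preprints give $n^{o(\log n)}$ (arXiv:2612.39483, arXiv:2612.35979). We know of no polynomial-time algorithm. Part (b) would remain an obstruction even if one were found. Its circuits simulate constant-depth, log-precision transformers (Merrill and Sabharwal, 2023), and their weights may be fitted to the single graph being copied.

### 3.3 Solution: alignment as memory

For tasks with random targets, we obtain a separation from the minimal cryptographic assumption. An aligned model can record its random seed in the *positions* of some interchangeable parts of the graph. This record does not affect the isomorphism class of the output. An equivariant model has no positions in which to keep it.

**Theorem 3 (Alignment is superpolynomially stronger than symmetry breaking).** *Assume that one-way functions secure against polynomial-size circuits exist. There is a translation task, samplable by polynomial-size circuits and with two inputs for each large $n$, such that the following hold for masked diffusion with the linear schedule.*

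*(a) For every $T=T(n)\ge2$, every equivariant denoiser of polynomial size has error at least $1-n^{-0.05}$ on one of the two inputs, for all large $n$.*

*(b) A factorized aligned denoiser of polynomial size has error at most $n^{-0.1}$ on both inputs, for every $T\ge n^3$.*

The proof is in Appendix C. With high probability, every prediction that the aligned sampler uses is the Bayes-optimal one. Its success thus comes from ordinary denoising, while the failure in (a) holds whatever the training objective.

**Proposition 4 (A cryptographic assumption is necessary).** *Suppose that no function computed by polynomial-size circuits is one-way against such circuits, even for infinitely many lengths. Then, for every polynomially bounded $T$, every graph distribution samplable by polynomial-size circuits is generated with error at most $1/n$ by an equivariant denoiser of polynomial size.*

## 4 Conclusion

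Symmetry explains why equivariant denoisers fail in one step, and fresh randomness removes that obstacle. With more steps, the model must also recover its earlier choices. Under the stated complexity assumptions, no efficient equivariant denoiser can always do so. A persistent node mapping removes the need, as do random node identifiers that are drawn once and kept.

Our results have limitations. The hard graphs are constructed, and the bounds are asymptotic. The error in Theorem 3 is statistical and need not be efficiently detectable. The proofs require random unmasking and labels that are written once, so they do not cover remasking or learned orders. Nor do they cover the main-text convention of Laabid et al., in which the absorbing state is the empty label and a denoiser can postpone an entry by predicting it.

# Appendices

Appendix A develops commitment and forgetting and proves Theorem 1. Appendix B proves Theorem 2. Appendix C proves Theorem 3 and Proposition 4.

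## A Commitment and forgetting

Throughout this appendix, $\mathcal C$ is $\rho$-determined and $\tau=\rho\ell^6\le1/2$.

### A.1 Proof that the sampler commits

We first count nearby members by sampling entries, in the style of packing bounds for VC classes (Haussler, 1995).

**Lemma 1 (Packing).** *Distinct members of $\mathcal C$ are at distance greater than $1/(2\rho)$. At most $2n^{12\rho d}$ members lie within distance $d$ of a given member $Z$.*

*Proof.* A sample from $\mu_\rho$ separates two members at distance $d$ with probability at most $\rho d$. This gives the first claim.

Let $Z'$ be a member within distance $d$ of $Z$. By the definition and Markov's inequality, with probability at least $1/2$ the sample both determines $Z'$ and contains at most $4\rho d$ entries on which $Z'$ differs from $Z$. Some fixed sample therefore has both properties for half of these members. Each of them is specified by a list of at most $4\rho d$ entries with labels. There are at most $(5N+1)^{4\rho d}\le n^{12\rho d}$ such lists. ∎

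**Lemma 2 (Commitment).** *Except with negligible probability, at most one member of $\mathcal C$ agrees with the labels written outside $R_{1-\tau}$.*

*Proof.* Fix the denoiser's random bits. For any $u$, the labels written outside $R_u$ depend only on the times $U_e$ that exceed $u$. Given these times, the others are independent and uniform on $(0,u)$. This holds even if $u$ falls inside a step, since the proposal is drawn at the start of the step.

Put $\eta=\rho\ell^4$. Let $\mathcal C_j$ consist of the members agreeing with the labels written outside $R_{1-j\eta}$. We may stop if it is empty. Two members of $\mathcal C_j$ differ only inside $R_{1-j\eta}$. Each entry there is written in the next stage independently with probability at least $\eta$, and if a differing entry is written, at most one of the two members survives.

By a union bound over pairs, except with probability $e^{-\ell^2}$ the diameter of $\mathcal C_{j+1}$ is at most

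$$d_j=\frac{2\ln|\mathcal C_j|+\ell^2}{\eta}.$$

Lemma 1 then gives

$$\ln|\mathcal C_{j+1}|\le\ln2+12\rho\ell d_j\le1+\tfrac12\ln|\mathcal C_j|.$$

Since $\ln|\mathcal C|\le2n^2$, we reach $\ln|\mathcal C_j|\le3$ after $\lceil3\ell\rceil$ stages. Then $d_j<1/(2\rho)$, so one more stage leaves at most one member. The stages have total length at most $\tau$. ∎

**Lemma 3 (Commitment in the first step).** *Suppose that $T\le1/\tau$. Let $Z^*$ be a member of $\mathcal C$ nearest to the first proposal $V_T$. Then $Z^*$ is independent of the times $U_e$, and $\Pr(X_0\in\mathcal C,\ X_0\ne Z^*)$ is negligible.*

*Proof.* The proposal $V_T$ is independent of the times. Condition on it, and list the members by their distances $d_1\le d_2\le\cdots$ from it, starting with $Z^*$. The first $j$ members lie within distance $2d_j$ of $Z^*$. For $j\ge2$, Lemma 1 therefore gives $\rho d_j>1/4$ and $j\le2n^{24\rho d_j}$. The $j$th member survives the first step with probability

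$$(1-1/T)^{d_j}\le e^{-\rho\ell^6d_j}\le4j^{-2}e^{-(\ell^6-48\ell)/4}.$$

Sum over $j\ge2$. ∎

### A.2 Proof that the mask forgets

The next lemma is a form of Han's inequality (Han, 1978). Let $A$ be a random set of entries whose law has KL divergence at most $H$ from $\mu_{1-\tau}$. For a set $J$, let $F(J)$ be the divergence between the restrictions of these two laws to $J$. For $e\in J$, put $\Delta_e(J)=F(J)-F(J\setminus\{e\})$.

**Lemma 4 (Thinning).** *Let $J\sim\mu_\theta$ with $\theta\le1/2$, and let $\Lambda$ be a fixed set of entries. Then*

$$\mathbb E F(J)\le\theta H,\qquad \mathbb E\sum_{e\in J\setminus\Lambda}\Delta_e(J\cup\Lambda)\le2\theta H.$$

*Moreover, for all sets $J$ and $B$,*

$$F(J)-F(J\setminus B)\le\sum_{e\in J\cap B}\Delta_e(J\cup\Lambda).$$

*Proof.* The increment $\Delta_e(J)$ is a conditional divergence, so it is nonnegative. It equals a term independent of $J$ minus the entropy of coordinate $e$ given the other coordinates in $J$. Hence it increases with $J$. Removing the entries of $B$ one at a time gives the last claim.

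It also follows that $\varphi(\theta)=\mathbb EF(J)$ is convex, since $\varphi''$ is a sum of expected second differences of $F$. As $\varphi(0)=0$ and $\varphi(1)\le H$, we get $\varphi(\theta)\le\theta H$ and

$$\mathbb E\sum_{e\in J}\Delta_e(J)=\theta\varphi'(\theta)\le\frac{\theta H}{1-\theta}\le2\theta H.$$

The same argument applied to $J\mapsto F(J\cup\Lambda)-F(\Lambda)$, on the entries outside $\Lambda$, gives the second claim. ∎

### A.3 Proof of Theorem 1

Suppose that $\varepsilon\le1/4$. Let $Z^*$ be the surviving member in Lemma 2 if there is exactly one, and a failure symbol otherwise. Then $\Pr(X_0\in\mathcal C,\ X_0\ne Z^*)$ is negligible. Put $A=R_{1-\tau}$ and $R=R_\varepsilon$. We can write

$$R=A\cap J,\qquad J\sim\mu_\theta\text{ independent of }(A,Z^*),\qquad\theta=\frac{\varepsilon}{1-\tau}\le2\varepsilon.\tag{1}$$

An output equal to $Z^*$ requires $X_t=(Z^*)^R$. The sampler is Markov, so for $Z^*\in\mathcal C$,

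$$\Pr(X_0=Z^*\mid Z^*,R)\le a_t(Z^*,R).\tag{2}$$

Apply Lemma 4 to the law of $A$ given each value of $Z^*$, and average. By data processing, the mutual information satisfies

$$I(Z^*;R)\le\theta\,I(Z^*;A)\le2\varepsilon\ln(|\mathcal C|+1).$$

By Pinsker's inequality, $(Z^*,R)$ is within TV distance $\kappa=\sqrt{\varepsilon\ln(|\mathcal C|+1)}$ of an independent pair with the same marginals.

Let $r(Z)=\Pr(Z^*=Z)$ and $\bar a(Z)=\mathbb E_{R\sim\mu_\varepsilon}a_t(Z,R)$. By (2),

$$\sum_{Z\in\mathcal C}\big(q(Z)-r(Z)\bar a(Z)\big)_+\le\kappa+n^{-\omega(1)}.$$

Using $\min(x,y)\le\sqrt{xy}$ and then Cauchy–Schwarz,

$$1-\mathrm{TV}(p,q)=\sum_{Z\in\mathcal C}\min\{p(Z),q(Z)\}\le\sum_{Z\in\mathcal C}\sqrt{p(Z)\bar a(Z)r(Z)}+\kappa+n^{-\omega(1)}\le\sqrt{\alpha_t}+\kappa+n^{-\omega(1)}.$$

If $T\le1/\tau$, take $Z^*$ from Lemma 3 instead. Then (2) holds for all $t\le T-1$, and independence lets us take $\kappa=0$. ∎

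## B Proof that equivariant copying is isomorphism-hard

### B.1 The hard input

Let $G_0,G_1$ be simple graphs on $h$ nodes, with $h$ large. Put $n=h^{100}$ and $\delta=n^{-0.05}$. We distinguish two cases.

- **Coarse:** $2\le T\le n^{0.4}$. Put $W=n^{0.5}$ and $t=T-1$.
- **Fine:** $T>n^{0.4}$. Put $W=n^{0.1}$ and $t=\lceil Tn^{-0.4}\rceil$.

Let $\rho=n^{0.05}/W$, $\tau=\rho\ell^6$ and $\varepsilon=t/T$. In the coarse case, $T\le1/\tau$ and $\varepsilon\ge1/2$. In the fine case, $n^{-0.4}\le\varepsilon\le2n^{-0.4}$.

To build the *gadget* $K$, replace each node of $G_0\sqcup G_1$ by a *class* of $W$ nodes, and add two *anchors* $v_0,v_1$. This gives $k=2hW+2$ nodes. Its pairs have the following labels:

- $4$ between the two anchors;
- $3$ inside a class;
- $2$ between classes of adjacent nodes, and between $v_i$ and the classes of $G_i$;
- $1$ on all other pairs.

The node $v_1$ has label $1$, and all other nodes have label $0$.

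The input $Y$ has $L=\lfloor n/k\rfloor$ gadgets and $n-kL$ further nodes. Every pair of anchors has label $4$, and all remaining entries have label $0$. We have $L\ge n^{0.49}/3$ in the coarse case and $L\ge n^{0.89}/3$ in the fine case. Let $\mathcal C$ be the set of copies of $Y$.

**Lemma 5.** *If $G_0\not\cong G_1$, then $\mathcal C$ is $\rho$-determined.*

*Proof.* The sampled pairs fail to connect a given set of $w$ nodes with probability at most $\sum_{j\ge1}w^je^{-\rho jw/2}$. So, with probability $1-o(1)$, they connect every class and the set of all anchors. With probability $1-o(1)$, they also include a pair between any two classes, and between any anchor and any class.

A copy agreeing on such a sample has the same classes and anchors, because these are cliques of prescribed sizes in labels $3$ and $4$. In every copy, pair labels are constant between two classes, and between an anchor and a class. Hence all pair labels agree. Finally, a node has label $1$ exactly when it is an anchor whose label-$2$ classes carry $G_1$. So the node labels agree too. ∎

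### B.2 The sampler can complete reshuffled gadgets

Given $Z\in\mathcal C$ and a set $R$, call a gadget *open* if the node labels of both its anchors lie in $R$. Let $\Sigma$ be the group that permutes the nodes within each open gadget, preserving its pair of anchors. Define

$$b(Z,R)=\mathbb E_{\sigma\in\Sigma}\,a_t(\sigma Z,R)=\mathbb E_{\sigma\in\Sigma}\,a_t(Z,\sigma R).\tag{3}$$

The second equality follows from equivariance, with the input $Y$ held fixed.

**Lemma 6.** *Suppose that $G_0\not\cong G_1$ and that the sampler copies $Y$ with probability at least $\delta$. Let $R=R_\varepsilon$. With probability at least $\delta/4$, the output $X_0$ is a copy of $Y$, has at least $h$ open gadgets, and satisfies $b(X_0,R)\ge\delta/2$.*

*Proof.* Take $Z^*$ from Lemma 3 in the coarse case, and from Lemma 2 as in Appendix A.3 in the fine case. In both cases (2) holds, and $\Pr(X_0=Z^*)\ge\delta-n^{-\omega(1)}$.

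**Step 1: many gadgets are open.** We show that $Z^*$ is a copy with fewer than $h$ open gadgets only with negligible probability. In the coarse case, their number is binomial with mean $\varepsilon^2L\ge L/4$, which suffices.

In the fine case, the sampler might try to choose its anchors among nodes whose labels are already written. Put $\gamma=1/(100k)<\tau$, and consider the moment at which $R_{1-\gamma}$ remains masked. Let $Q$ be the set of endpoints of pairs already given label $4$. Except with negligible probability:

1. At most $L/25$ node labels have been written, since their expected number is $\gamma n\le(L+1)/100$.
2. Every set of $\lceil L/25\rceil$ nodes contains a written pair, since $2^ne^{-\Omega(\gamma L^2)}$ is negligible.
3. If $|Q|\le2L$, at most $L/25$ further node labels in $Q$ are written by level $1-\tau$. Indeed, their number is dominated by $\mathrm{Bin}(2L,\tau)$, and $\tau=o(1)$.

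If $Z^*\in\mathcal C$, every node of $Q$ is one of its anchors. The anchors outside $Q$ span no written pair, so there are at most $L/25$ of them. Thus at most $3L/25$ anchor labels lie outside $A=R_{1-\tau}$, and at least $L/2$ gadgets have both anchor labels in $A$. By (1), each of these is open independently with probability $\theta^2$. Since $\theta^2L/2\ge n^{0.09}/6$ and $h=n^{0.01}$, a Chernoff bound gives the claim.

**Step 2: the mask is nearly invariant.** Fix $Z\in\mathcal C$ and condition on $Z^*=Z$. We construct a random set $\bar R$, within TV distance $o(\delta)$ of $R$, whose law given its open gadgets is invariant under $\Sigma$. In the coarse case, $R\sim\mu_\varepsilon$ and we take $\bar R=R$.

In the fine case, equivariance makes all copies equally likely values of $Z^*$. The conditioning event therefore has probability at least $\delta/(2\,n!)$. So the conditional law of $A$ has divergence at most $H=n\ln n$ from $\mu_{1-\tau}$.

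Let $\Lambda$ be the set of node entries of the anchors of $Z$. With $J$ as in (1), let $B_J$ consist of the entries outside $\Lambda$ that touch a gadget having both anchor labels in $J$. Obtain $\bar A$ by resampling $A$ on $B_J$ from $\mu_{1-\tau}$, and put $\bar R=\bar A\cap J$.

Condition on $A\cap\Lambda$ and $J\cap\Lambda$. This fixes $B_J$ and the open gadgets. On $B_J$, the set $\bar R$ then has law $\mu_\varepsilon$ and is independent of its other coordinates. The group $\Sigma$ preserves $B_J$. Outside $B_J$, it moves only the anchor labels of open gadgets, which all lie in $\bar R$. This proves the invariance.

By the chain rule, the divergence of $(J,R)$ from $(J,\bar R)$ is $\mathbb E[F(J)-F(J\setminus B_J)]$. The event $e\in B_J$ depends only on $J\cap\Lambda$. It has probability at most $2\theta^2$, since an entry touches at most two gadgets. Lemma 4 thus bounds the divergence by

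$$\sum_{e\notin\Lambda}\Pr(e\in B_J)\;\mathbb E\big[\mathbf 1_{e\in J}\,\Delta_e(J\cup\Lambda)\big]\le4\theta^3H=O(n^{-0.2}\ln n).$$

Pinsker's inequality gives TV distance $O(n^{-0.1}\sqrt{\ln n})=o(\delta)$.

**Step 3: conclusion.** The value $b(Z,R)$ is unchanged when an element of $\Sigma$ is applied to $R$. By (3) and the invariance of $\bar R$,

$$\mathbb E\big[a_t(Z,\bar R)\,\mathbf 1_{b(Z,\bar R)<\delta/2}\big]=\mathbb E\big[b(Z,\bar R)\,\mathbf 1_{b(Z,\bar R)<\delta/2}\big]\le\delta/2.$$

By Step 2 and (2), the probability that $X_0=Z^*$ and $b(Z^*,R)<\delta/2$ is at most $\delta/2+o(\delta)$. Subtract this probability and that of Step 1 from $\Pr(X_0=Z^*)$. ∎

### B.3 Proof of Theorem 2(a)

Given $G_0,G_1$, build $Y$ and perform the following trial.

1. Run the sampler, recording $X_0$ and $R=R_\varepsilon$.
2. Check that the pairs with label $4$ form a clique on $2L$ nodes, which we call anchors. Check that the pairs with labels $1,2,3$ form $L$ components, each with $k$ nodes and two anchors. Reject if a check fails or fewer than $h$ components are open.
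3. Overwrite each open component with an independent uniform copy of $K$ having the same pair of anchors. Call the result $Z'$.
4. Run the sampler from $(Z')^R$ at step $t$ with fresh randomness. Accept if it outputs $Z'$.

If $G_0\not\cong G_1$, Lemma 6 shows that the trial accepts with probability at least $\delta^2/8$.

If $G_0\cong G_1$, exchanging the two anchor labels in a copy of $K$ gives another copy of $K$. The two are equally likely and look identical when these labels are masked. So the trial accepts with probability at most $2^{-h}$, whatever the denoiser does.

Run $n$ trials and answer "non-isomorphic" if any accepts. This takes time polynomial in $h$ and errs with probability $o(1)$. ∎

### B.4 Proof of Theorem 2(b)

Let $G_0$ consist of five cycles of length $h/5$, and let $G_1$ be one cycle of length $h$.

**A constant-depth predictor.** Lemma 6 provides $Z$ and $R$ with at least $h$ open gadgets and $b(Z,R)\ge\delta/2$. By averaging, fix the remaining times $U_e$, the denoiser's random bits, and the contents of all but $h$ open gadgets. We can do this so that completion succeeds with probability at least $\delta/2$ over the independent uniform contents of those $h$ gadgets.

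Order these gadgets by the step at which their first anchor label is written, earliest first, breaking ties arbitrarily. Let $E_j$ be the event that the denoiser proposes that label of gadget $j$ correctly when given the true graph with the mask of that step. Success implies every $E_j$. Since $(2/3)^h<\delta/2$, some $j$ satisfies

$$\Pr(E_j\mid E_1\cap\dots\cap E_{j-1})\ge\tfrac23,\qquad\Pr(E_1\cap\dots\cap E_{j-1})\ge\delta/2.$$

Both anchor labels of gadget $j$ are masked in the first $j$ calls. We can therefore make these calls in parallel without knowing them. Output the $j$th proposed label if $E_1,\dots,E_{j-1}$ hold, and a random bit otherwise. Fix the other gadgets and this bit by averaging. We obtain a polynomial-size, constant-depth threshold circuit that predicts a hidden anchor label in a uniform copy of $K$ with probability at least $1/2+\delta/12$.

**Evaluating formulas.** By Barrington (1989), every function in $\mathrm{NC}^1$ has a polynomial-length permutation branching program of width five whose product is a 5-cycle on true inputs and the identity on false inputs. Pad the programs for a function and its negation to a common length $h/5$, and glue the last layer of each to its first. The resulting graphs are copies of $(G_1,G_0)$ on true inputs and of $(G_0,G_1)$ on false inputs. Each adjacency entry depends on at most one input bit.

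Assemble the two graphs into a gadget with hidden anchor labels, and permute it uniformly while preserving the pair of anchors. The predictor then evaluates the function with advantage $\delta/12$ on every input. A majority of polynomially many repetitions makes the error small enough to fix one choice of permutations for all inputs. The result is a $\mathrm{TC}^0$ circuit. ∎

## C Proof of the separation between alignment and symmetry breaking

### C.1 The task

The two inputs correspond to $m=n$ and $m=\lfloor n^{0.4}\rfloor$. Each is a path on $n$ nodes, with one end labeled to indicate $m$. The node mapping thus orders the target's nodes. Put

$$\lambda=\lfloor m^{0.01}\rfloor,\qquad k=\lceil m^{0.8}\rceil,\qquad M=\binom k2,\qquad w=\Big\lfloor\frac m{4\lambda}\Big\rfloor,\qquad\rho=m^{-0.7}.$$

One-way functions give an efficient generator $g:\{0,1\}^\lambda\to\{0,1\}^{2M}$ whose output no polynomial-size circuit distinguishes from uniform with non-negligible advantage (Håstad et al., 1999). For a binary $M\times2M$ matrix $\Gamma$ and a binary vector $c$, regard $P_s=\Gamma g(s)+c\pmod2$ as a simple graph on $k$ nodes.

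**Lemma 7.** *There are $\Gamma$ and $c$ such that:*

1. *$\Gamma$ has rank $M$.*
2. *If $g(s)\ne g(s')$, every copy of $P_{s'}$ differs from $P_s$ on at least $M/4$ pairs.*
3. *If $\pi$ moves exactly $j\ge2$ nodes, then $\pi P_s$ differs from $P_s$ on at least $jk/28$ pairs, for every $s$.*

*Proof.* Choose $\Gamma$ and $c$ uniformly. Property 1 fails with probability at most $2^{-M}$. Each $P_s$ is uniform, and $P_s,P_{s'}$ are independent when $g(s)\ne g(s')$. By Hoeffding's inequality, property 2 fails with probability at most $4^\lambda k!\,e^{-M/8}=o(1)$.

A permutation moving $j$ nodes moves at least $j(k-2)/2$ pairs. Its cycles on these pairs contain at least $j(k-2)/6\ge jk/7$ disjoint couples $\{e,\pi e\}$. The two labels in each couple differ independently with probability $1/2$. So property 3 fails with probability at most $2^\lambda\sum_{j\ge2}k^je^{-jk/56}=o(1)$. ∎

Fix such $\Gamma$ and $c$. The target $Z_s$, for a uniform seed $s$, has two parts.

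- **Payload.** The first $k$ nodes carry $P_s$, with labels $1$ and $2$ on its non-edges and edges.
- **Switches.** Next come blocks $B_{j,0},B_{j,1}$ of $w$ nodes each, for $j=1,\dots,\lambda$. Pairs inside $B_{j,s_j}$ have label $3$.

All other entries have label $0$. Up to isomorphism, the switches do not depend on $s$. Let $p$ be the law of a uniformly permuted $Z_s$, and let $\mathcal C$ be its support. Then $|\mathcal C|\le2^\lambda n^m$.

The set $\mathcal C$ is $\rho$-determined. As in Lemma 5, with probability $1-o(1)$ the sample connects the payload and every label-$3$ clique, which fixes their node sets. By Lemma 7, the probability that another payload on the same nodes agrees with the sample is at most

$$\sum_{j\ge2}k^je^{-\rho jk/28}+2^\lambda k!\,e^{-\rho M/4}=o(1).$$

### C.2 Proof of Theorem 3(a)

The output law $q$ of an equivariant sampler is permutation invariant, so its error equals $\mathrm{TV}(p,q)$. Choose the input and the step as follows.

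- If $2\le T\le n^{0.6}$, take $m=n$ and $t=T-1$. Then $T\le1/\tau$, so the middle term of Theorem 1 is absent.
- If $T>n^{0.6}$, take $m=\lfloor n^{0.4}\rfloor$ and $t=\lceil Tn^{-0.6}\rceil$. Then $n^{-0.6}\le\varepsilon\le2n^{-0.6}$, and the middle term is $O(n^{-0.1}\sqrt{\ln n})$.

In both cases $\varepsilon M\ge n^{0.04}/3$.

Consider the following polynomial-size test on a string $x\in\{0,1\}^{2M}$. Build the graph with payload $\Gamma x+c$ and the switches of $Z_0$. Permute it uniformly and mask it using $\mu_\varepsilon$. Run the sampler from step $t$, and accept if it restores the graph.

On $x=g(s)$, the test accepts with probability $\alpha_t$. On uniform $x$, the payload is uniform because $\Gamma$ has full rank. Its masked labels are then independent of everything visible, so the test accepts with probability at most $(1-\varepsilon/2)^M$, which is negligible. Pseudorandomness makes $\alpha_t$ negligible as well. Theorem 1 now gives $1-\mathrm{TV}(p,q)\le n^{-0.05}$. ∎

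Equivariance was used only to make $q$ invariant. The argument also shows that no polynomial-size denoiser at all generates the ordered distribution $p$ with these $T$ steps.

### C.3 Proof of Theorem 3(b)

Let *switch $j$* be the set of pairs inside $B_{j,0}$ or inside $B_{j,1}$. It has $w(w-1)$ entries, and any one of their labels determines $s_j$.

The denoiser reads $X_t$ in the order supplied by the mapping, which makes it aligned equivariant. If switch $j$ has a written pair, it reads $s_j$ from the first such pair in that order and predicts the switch accordingly. Otherwise it predicts $0$ or $3$ with equal probability on each pair of the switch. Once all bits are known, it predicts $P_s$ on the payload. Before that, its payload prediction is arbitrary. It predicts $0$ everywhere else.

Call the times $U_e$ *good* if the following holds for each $j$: among the entries of switch $j$ and the payload, the first one written belongs to the switch, and no other is written in the same step.

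Given good times, each $s_j$ is set by one fair coin before any payload pair is written. The output is then exactly $Z_s$ for a uniform $s$, and every prediction used is the posterior marginal.

The two largest of $r$ uniform times are within $1/T$ of each other with probability at most $r/T$. Hence the times fail to be good with probability at most

$$\lambda\left(\frac M{w(w-1)}+\frac{M+w(w-1)}T\right)\le O(m^{-0.37})+\frac{m^2}T.$$

For $T\ge n^3$, this is at most $n^{-0.1}$ for both values of $m$. ∎

### C.4 Proof of Proposition 4

Under the hypothesis, Impagliazzo and Luby (1989) give distributional inverters. For every $f$ computed by polynomial-size circuits and every polynomial $u$, there is a polynomial-size randomized circuit $\mathrm{Inv}$ such that $(x,f(x))$ and $(\mathrm{Inv}(f(x)),f(x))$ are within TV distance $1/u$, for uniform $x$ and all large $n$.

Let $x$ encode a seed for the target distribution, a uniform permutation, a uniform step $t$, and a mask from $\mu_{t/T}$. Let $f(x)=(X_t,t)$. The denoiser permutes its input uniformly, applies $\mathrm{Inv}$, computes the clean graph from the resulting preimage, and permutes it back. It is equivariant by construction.

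The forward law is invariant and its posterior is equivariant. The proposal is therefore within $1/u$ of a posterior sample, on average over $(X_t,t)$. Exact posterior proposals give exact reverse transitions, so the total error is at most $T/u$, plus a negligible term for sampling with finitely many bits. Take $u\ge2nT$. ∎
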